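# Shortest Descriptions of Semidefinite Solutions and Quantum States

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a constant factor, the number of bits needed to store an $N\times N$ positive semidefinite matrix of trace one, so that a bounded linear constraint revealed later can be evaluated to within $\varepsilon$ with probability $1-\delta$. The answer is $\sqrt N\,\varepsilon^{-3/2}\log^{3/4}(1/\delta)$, until this reaches $N^2$. A simple polynomial time encoding attains the bound, and the matching lower bound holds for arbitrary encoders and decoders. We also obtain the tight bound for every rank. As an application, we settle the length of the shortest classical description of a mixed quantum state.

## 1 Introduction

In this paper we ask how small an approximate solution to a semidefinite program (SDP) can be made. Hazan [Haz08] measured size by rank. He constructed $\varepsilon$-approximate solutions of rank $O(1/\varepsilon)$ for a smooth objective, and of rank $O(\log m/\varepsilon^2)$ for $m$ bounded constraints. Two of his reasons were that such a solution is cheap to store, and that in Quantum State Tomography (QST) it is a simple hypothesis in the sense of Occam's razor. Both reasons concern the length of a description, for which rank is a proxy. We determine the length itself.

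The model is the one that tomography suggests. An encoder knows a positive semidefinite (PSD) matrix $X$ of trace one and writes down $b$ bits. Later a decoder receives these bits and a test matrix $A$ with $\|A\|\le1$, which the encoder never saw. It must report $\mathrm{Tr}(AX)$ to within $\varepsilon$, with probability $1-\delta$. Let $B_r(N,\varepsilon,\delta)$ be the least $b$ that suffices for matrices of dimension $N$ and rank at most $r$. The two error parameters enter only through
$$k=\frac{\sqrt{\ln(1/\delta)}}{\varepsilon}.$$

**Theorem 1.** *There is an absolute constant $\varepsilon_0>0$ with the following property. Let $\varepsilon\le\varepsilon_0$, $\delta\le1/3$, $1\le r\le N$ and $\bar r=\min\{r,k\}$. If $k^2\le N\bar r$, then*
$$B_r(N,\varepsilon,\delta)=\Theta\big(k\sqrt{N\bar r}\big).$$
*In particular, with no restriction on the rank and for all $k\le N$,*
$$B_N(N,\varepsilon,\delta)=\Theta\left(\frac{\sqrt N\,\log^{3/4}(1/\delta)}{\varepsilon^{3/2}}\right).$$

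At $k^2=N\bar r$ the bound equals $N\bar r$, the number of entries of a Cholesky factor. The theorem thus covers the whole range in which one can do substantially better than writing down the factor.

The upper bound combines two known ideas. We reduce the rank to $O(k)$ by the deflation used in the Hutch++ trace estimator [MMMW21]. We then store signs of random projections of the factor [Cha02] and decode them linearly, as in one-bit compressed sensing [PV13].

The lower bound is our main contribution. The difficulty is that the encoder may spend all its bits on a few directions in the range of $X$, chosen after looking at $X$. We hide a random rotation $W$ of dimension $\Theta(k)$ between $X$ and $A$, so that the decoder must estimate $\mathrm{Tr}\,W$. We then move $W$ along the directions about which the message says least, and show that the decoder cannot follow. The argument is a Bayesian Cramér–Rao inequality (see [GL95], and [BHÖ20] for its use under communication constraints). Here it is applied on the orthogonal group, along a vector field that depends on the encoder's data.

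### 1.1 Earlier bounds

For rank one and constant error, this is the one-way version of the vector in subspace problem. Raz [Raz99] observed that $O(\sqrt N)$ bits suffice, and the Boolean Hidden Matching bound of Gavinsky et al. [GKK+07] shows that they are necessary. The closest work is that of Gosset and Smolin [GS19], who posed the problem as one of compressing a pure state. They gave an efficient description with $\tilde O(\sqrt N/\varepsilon)$ bits at constant confidence.

For a general matrix, one can sample $O(1/\varepsilon^2)$ eigenvectors and compress a purification of their average. This gives $\tilde O(\sqrt N\varepsilon^{-2}\log(1/\delta))$ bits. The lower bounds of order $\sqrt N$ that we know of use pure states. By Theorem 2 below, such instances cannot give more than $k\sqrt N+k^2$.

Work on classical shadows [HKP20, GPS24] counts copies of an unknown state rather than bits. There the rate $\sqrt{rN}/\varepsilon$ for rank $r$ appears in [PSW25], and Svetlichnyy [Sve26] proves a rank-dependent lower bound. Lower bounds on copies do not apply to our encoder, which knows the state and can reduce its rank.

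## 2 Preliminaries

Let $\mathcal P=\{X\succeq0,\ \mathrm{Tr}X=1\}$. We write $A\bullet X=\mathrm{Tr}(AX)$, and $\langle U,V\rangle=\mathrm{Tr}(U^\top V)$ for real rectangular matrices. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. For a real random variable, $\|\cdot\|_{L^p}$ is the $L^p$ norm. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants. A *Gaussian* matrix or vector has independent standard normal entries. Throughout, $\ell=\ln(1/\delta)$, so $k=\sqrt\ell/\varepsilon$.

**Definition 1.** *A scheme of length $b$ consists of a public random string $\omega$ and measurable maps $\mathrm{Enc}(X,\omega)\in\{0,1\}^b$ and $\mathrm{Dec}(M,A,\omega)\in\mathbb R$. The number $B_r(N,\varepsilon,\delta)$ is the least length of a scheme such that*
$$\Pr_\omega\big[\,|\mathrm{Dec}(\mathrm{Enc}(X,\omega),A,\omega)-A\bullet X|>\varepsilon\,\big]\le\delta$$
*for every $X\in\mathcal P$ of rank at most $r$ and every Hermitian $A$ with $\|A\|\le1$.*

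The public string is only a convenience. Newman's argument [New91], applied to a net of pairs $(X,A)$, replaces it by $O(\log(N/\varepsilon)+\ell)$ stored bits, at the cost of constant factors in $\varepsilon$ and $\delta$.

We work with real matrices. For the lower bound this is a special case. For the upper bound, the usual embedding of complex matrices as real ones doubles the dimension, the rank and $\|A\|_F^2$, and preserves $\|A\|$.

We use two standard facts. For the first see [Ver18], and for the second [Mec19, Theorem 5.17].

**Fact 1.** *Let $g$ be a Gaussian vector. A $1$-Lipschitz function of $g$ is within $O(\sqrt t)$ of its mean, and of its median, except with probability $2e^{-t}$. For symmetric $Q$, except with probability $2e^{-t}$,*
$$|g^\top Qg-\mathrm{Tr}Q|\lesssim\sqrt t\,\|Q\|_F+t\|Q\|.$$
*A Gaussian $r\times r$ matrix $\Gamma$ satisfies $\mathbb E\|\Gamma\|\le2\sqrt r$.*

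**Fact 2.** *Let $r\ge3$, and let $W$ be uniform on $SO(r)$ or on its other coset in $O(r)$. If $f$ is $\kappa$-Lipschitz in the Frobenius norm, then*
$$\Pr[|f(W)-\mathbb Ef|>t]\le2e^{-crt^2/\kappa^2}$$
*for an absolute constant $c>0$. Hence $\|f(W)-\mathbb Ef\|_{L^p}\lesssim\kappa\sqrt{p/r}$ for $p\ge2$.*

Linear functions have mean zero on both cosets. If $r$ is even, every odd function has mean zero on $SO(r)$, since $-I\in SO(r)$.

## 3 A short description

Let $\mu=\sqrt{2/\pi}$ be the mean absolute value of a standard normal variable.

---
**Algorithm 1** ShortDescription

1. Input: $X\in\mathcal P$ of rank at most $r$, and integers $s,b$. Let $w=\min\{r,2s\}$.
2. If $r\le2s$, choose $V\in\mathbb R^{N\times w}$ with $X=VV^\top$.
3. Otherwise write $X=V_0V_0^\top+Y$, where $V_0\in\mathbb R^{N\times s}$ accounts for the $s$ largest eigenvalues. Draw a Gaussian $\Gamma\in\mathbb R^{N\times s}$. Set $V'=[\,V_0,\ Y^{1/2}\Gamma/\sqrt s\,]$ and $V=V'/\|V'\|_F$.
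4. Let $G_1,\dots,G_b\in\mathbb R^{N\times w}$ be public Gaussian matrices. Store the bits $\sigma_j=\mathrm{sign}\langle G_j,V\rangle$.
5. To decode, set $\hat V=\frac1{\mu b}\sum_j\sigma_jG_j$ and $\hat X=\hat V\hat V^\top-\frac{w}{\mu^2b}I$. Answer the test $A$ by $A\bullet\hat X$.
---

Apart from factoring $X$, the algorithm takes $O(bNw)$ operations. Each test then costs $w$ matrix-vector products and a trace.

**Theorem 2.** *Let $\varepsilon\le1$, $\delta\le1/3$ and $F\ge1$. There are $s=O(k)$ and $b=O(k^2+k\sqrt{F\bar r})$ such that, for every symmetric $A$ with $\|A\|\le1$ and $\|A\|_F^2\le F$,*
$$\Pr\big[\,|A\bullet\hat X-A\bullet X|>\varepsilon\,\big]\le\delta.$$

REMARK: The matrix $\hat X$ need not be PSD, and this cannot be avoided. If $\hat X\in\mathcal P$ passes the test $A=X=xx^\top$, its top eigenvector is within $O(\sqrt\varepsilon)$ of $\pm x$. Specifying such a vector takes $\Omega(N)$ bits.

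We first analyze the rank reduction, following [MMMW21].

**Lemma 1.** *If $s$ is a sufficiently large multiple of $k$, then $|A\bullet VV^\top-A\bullet X|\le\varepsilon/2$ with probability at least $1-\delta/2$.*

*Proof.* Only step 3 needs attention. We have $\|Y\|\le1/s$ and $\|Y\|_F^2\le\|Y\|\,\mathrm{Tr}Y\le1/s$. Hence $Q=Y^{1/2}AY^{1/2}$ satisfies $\|Q\|\le1/s$ and $\|Q\|_F^2=\mathrm{Tr}(YAYA)\le1/s$. By Fact 1 applied to $I_s\otimes Q$, with probability $1-\delta/4$,
$$|A\bullet V'V'^\top-A\bullet X|=\frac1s\left|\mathrm{Tr}(\Gamma^\top Q\Gamma)-s\,\mathrm{Tr}Q\right|\lesssim\frac{\sqrt\ell}{s}+\frac{\ell}{s^2}.$$
This is at most $\varepsilon/4$ for our choice of $s$. The same bound with $A=I$ shows that normalization costs at most another $\varepsilon/4$. ∎

*Proof (of Theorem 2).* Condition on $V$ and view it as a unit vector $v\in\mathbb R^{Nw}$. Put $\tilde A=I_w\otimes A$ and $\tau=1/(\mu\sqrt b)$.

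The sign $\sigma_j$ is independent of the component of $G_j$ orthogonal to $v$. Therefore $\hat V$ has the law of
$$(1+\theta)v+\tau g,\qquad\theta=\frac1{\mu b}\sum_j|\langle G_j,V\rangle|-1-\tau\langle g,v\rangle,$$
where $g$ is a Gaussian vector. The error $A\bullet\hat X-A\bullet VV^\top$ then equals
$$(2\theta+\theta^2)\,v^\top\tilde Av+2(1+\theta)\tau\,v^\top\tilde Ag+\tau^2(g^\top\tilde Ag-\mathrm{Tr}\tilde A).$$
By Fact 1, with probability $1-\delta/2$, both $|\theta|$ and $\tau|v^\top\tilde Ag|$ are $O(\sqrt{\ell/b})$, and the last term is $O((\sqrt{wF\ell}+\ell)/b)$. The total is at most $\varepsilon/2$ when $b$ is a large multiple of $k^2+k\sqrt{wF}$. Since $w=O(\bar r)$, Lemma 1 completes the proof. ∎

## 4 A lower bound for general schemes

**Theorem 3.** *There are absolute constants $\varepsilon_0>0$ and $C_0\ge1$ such that the following holds for $\varepsilon\le\varepsilon_0$, $\ell\ge5$ and $N\ge C_0k$. There is a distribution on real pairs $(X,A)$, with $X\in\mathcal P$, $\mathrm{rank}X\le k$ and $\|A\|\le1$, on which every scheme that errs by more than $\varepsilon$ with probability at most $\delta$ has length $b\gtrsim\sqrt N\,k^{3/2}$.*

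By averaging we may fix $\omega$, so the scheme is deterministic. Let $d=\lfloor N/2\rfloor$, and let $r$ be an even integer such that
$$C\sqrt\ell\le r\le k,\qquad d\ge2r,\qquad dr\ge Ck^2,\tag{1}$$
for a large absolute constant $C$. We choose $r$ at the end of the proof.

### 4.1 The hard distribution

Let $\mathcal S=\{V\in\mathbb R^{d\times r}:V^\top V=dI\}$. Draw independently:

– $W$ uniform on $SO(r)$, $O$ uniform on $O(d)$, and $V$ uniform on $\mathcal S$;

– Gaussian matrices $G,H\in\mathbb R^{2d\times r}$.

For a matrix with $2d$ rows, the subscripts $1$ and $2$ denote its upper and lower halves. Define
$$U=OVW^\top,\qquad Z=\begin{pmatrix}U\\V\end{pmatrix},\qquad Z'=Z+G,\qquad Z''=Z'+H,$$
$$X=\frac{Z''Z''^\top}{\|Z''\|_F^2},\qquad A=\begin{pmatrix}0&O\\O^\top&0\end{pmatrix},$$
padded with zeros if $N$ is odd. Let $M=\mathrm{Enc}(X)$.

Given $(V,W)$, the matrix $U$ is uniform on $\mathcal S$. Hence **$W$ is independent of $(Z,G,H)$**. Given $(Z,W,G,H)$, the matrix $O$ is uniform subject to $OV=UW$. Thus
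$$O=\tfrac1dUWV^\top+O^\perp,\tag{2}$$
where $O^\perp$ is a uniformly random isometry from $\mathrm{range}(V)^\perp$ to $\mathrm{range}(U)^\perp$, extended by zero.

The decoder yields an estimate of $\mathrm{Tr}\,W$, whose error we denote by
$$\Delta=\mathrm{Tr}\,W-3r\,\mathrm{Dec}(M,A).$$

**Lemma 2.** $\Pr[|\Delta|>6r\varepsilon]\le2\delta$.

*Proof.* Condition on $(O,V,W)$ and let $Q=A-\frac{\mathrm{Tr}W}{3r}I_{2d}$, so $\|Q\|\le4/3$. Since $U^\top OV=dW$ and $\mathbb E\|Z''\|_F^2=6dr$, the variable $\mathrm{Tr}(Z''^\top QZ'')$ has mean zero. By Fact 1 and (1), with probability $1-\delta$ its absolute value is $O(\sqrt{dr\ell})$ and $\|Z''\|_F^2\ge dr$. On this event,
$$\left|A\bullet X-\frac{\mathrm{Tr}W}{3r}\right|\lesssim\sqrt{\frac{\ell}{dr}}=\frac{\varepsilon k}{\sqrt{dr}}.$$
By (1) the left side is at most $\varepsilon$. Adding the decoder's error proves the lemma. ∎

### 4.2 The directions the message neglects

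Given $(M,Z')$, the matrix $H$ is a Gaussian conditioned on producing the message $M$. Let $\pi=\pi(M,Z')$ be the Gaussian measure of this event. Conditioning also on $Z$ does not change this law.

View $H$ as a vector in $\mathbb R^{2dr}$ and let $\Sigma=\mathbb E[HH^\top\mid M,Z']$. Let $\Pi$ project onto the eigenvectors of $\Sigma$ with eigenvalue larger than $4$. Define $L=\Pi H$, viewed again as a $2d\times r$ matrix.

Let $P$ be the projection in $\mathbb R^r$ onto the $r/2$ right singular vectors of $L$ with smallest singular values, with ties broken measurably. Then
$$\|LP\|^2\le\frac2r\|L\|_F^2.\tag{3}$$
Note that **$M$ and $P$ are functions of $(Z',H)$**. In particular, $P$ is independent of $W$.

**Lemma 3.** *Let $J=G-L$ and $\Lambda=\mathbb E[\|L\|_F^2\mid M,Z]$. Then:*

*(a) $\mathbb E[\langle a,J\rangle^2\mid M,Z]\le12\|a\|_F^2$ for every $a\in\mathbb R^{2d\times r}$;*

*(b) $\|\Lambda\|_{L^p}\lesssim b+p$ for every $p\ge2$.*

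*Proof.* Write $J=(G-H)+(H-L)$. The first term is independent of $(Z,G+H)$, hence of $(M,Z)$, and has covariance $2I$. By the choice of $\Pi$, the second term has second moment matrix at most $4I$ given $(M,Z,Z')$, and so also given $(M,Z)$. Since $(\sqrt2+2)^2\le12$, this proves (a).

For (b), fix $(M,Z')$. Let $j=\mathrm{rank}\,\Pi$ and $t=\mathrm{Tr}(\Pi\Sigma)\ge4j$. An unconditioned Gaussian $g$ satisfies $\mathbb Ee^{\|\Pi g\|^2/4}=2^{j/2}$. By Jensen's inequality,
$$\frac t4\le\ln\frac{2^{j/2}}{\pi}\le\frac t8+\ln\frac1\pi.$$
So $\Lambda\le8\,\mathbb E[\ln(1/\pi)\mid M,Z]$. There are at most $2^b$ messages, so $\Pr[\pi<2^{-b}e^{-u}]\le e^{-u}$ for all $u\ge0$. This gives $\|\ln(1/\pi)\|_{L^p}\lesssim b+p$. ∎

We will move $W$ in the tangent direction $WK$, where
$$K=P(W^\top-W)P.$$
The matrix $K$ is antisymmetric, is odd as a function of $W$, and has $\|K\|\le2$. The derivative of $\mathrm{Tr}\,W$ in this direction is
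$$\mathrm{Tr}(WK)=\tfrac12\|K\|_F^2.$$
Given $P$, we have $\mathbb E\|K\|_F^2=r/2-1$, and $\|K\|_F$ is $2$-Lipschitz in $W$. Fact 2 and (1) give
$$\Pr[\mathrm{Tr}(WK)<r/8]\le2e^{-\Omega(r^2)}\le\delta/4.\tag{4}$$

The next lemma is where the choice of $P$ gains a factor of $\sqrt r$.

**Lemma 4.** *Let $R=\mathbb E[G_1WK^\top G_2^\top\mid M,Z,W,O]$. Then $R$ is a function of $(M,Z,W)$, and for $2\le p\le r^2$,*
$$\big\|\,\|R\|_F\big\|_{L^p}\lesssim r\sqrt d+\frac b{\sqrt r}.$$

*Proof.* Given $Z$, the triple $(G,H,M)$ is independent of $(W,O)$. So $R$ is computed by holding $W$ fixed and averaging over the law of $(G,H)$ given $(M,Z)$. Write $\mathbb E'$ for this average.

We claim that for $i=1,2$ and every random $d\times r$ matrix $Q$,
$$\|\mathbb E'J_iQ^\top\|_F^2\le12r\,\mathbb E'\|Q\|_F^2.\tag{5}$$
Let $x_a$ and $y_a$ be the columns of $J_i$ and $Q$. By Lemma 3(a) and Cauchy–Schwarz, $\|\mathbb E'[x_af]\|^2\le12\,\mathbb E'f^2$ for every scalar random variable $f$. Hence $\|\mathbb E'x_ay_a^\top\|_F^2\le12\,\mathbb E'\|y_a\|^2$. Summing the $r$ terms and using Cauchy–Schwarz again gives (5).

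Put $D=WK^\top$, so that $\|D\|\le2$ and $D=DP$. Expand
$$G_1DG_2^\top=J_1DG_2^\top+L_1DJ_2^\top+L_1DPL_2^\top.$$
Apply (5) to the first term and to the transpose of the second. By (3), the third term has Frobenius norm at most $2\|L\|_F\|LP\|\lesssim\|L\|_F^2/\sqrt r$. Therefore
$$\|R\|_F\lesssim\sqrt{r\,\mathbb E'\|G\|_F^2}+\sqrt{r\Lambda}+\frac\Lambda{\sqrt r}.$$
By Jensen's inequality and Fact 1, the first term has $L^p$ norm $O(r\sqrt d)$. The second is at most $r^{3/2}+\Lambda/\sqrt r$. Lemma 3(b), with $p\le r^2$ and $r\le d$, finishes the proof. ∎

### 4.3 Two integrations by parts

Differentiating in $W$ produces a term that is linear in the noise, and too large to bound directly. The next identity exchanges it for quadratic terms, to which Lemma 4 applies. Its first step is the infinitesimal rotation argument familiar from Stein's method (see [CM08]).

**Lemma 5.** *Let $V$ be uniform on $\mathcal S$ and let $\xi,\zeta\in\mathbb R^{d\times r}$ be Gaussian, all independent. Let $\Phi=\Phi(V+\xi,V+\zeta)$ be a bounded measurable function with values in the antisymmetric $r\times r$ matrices. Then*
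$$(d-1)\,\mathbb E\,\mathrm{Tr}(\xi^\top V\Phi)=\mathbb E\left[d\,\mathrm{Tr}(\xi^\top\zeta\Phi)-\mathrm{Tr}\big(\xi^\top V(\xi+\zeta)^\top V\Phi\big)\right].$$

*Proof.* The operator $\sum_c(V_{ic}\partial_{jc}-V_{jc}\partial_{ic})$ generates a rotation of $\mathbb R^d$. Applied to a smooth function of $V$, it therefore gives a function of mean zero. Apply it to $V_{ja}f(V)$, sum over $j$, and use $V^\top V=dI$. The result is the $(i,a)$ entry of
$$(d-1)\,\mathbb E[Vf]=\mathbb E\big[d\,\nabla f-V(\nabla f)^\top V\big].\tag{6}$$

By linearity we may assume $\Phi=fE$, with $E$ a fixed antisymmetric matrix and $f$ scalar. Both sides of the lemma integrate $f$ against finite signed measures, so we may also assume that $f$ is smooth with compact support.

Define the bilinear form
$$\beta(\xi,Q)=\mathrm{Tr}\big(\xi^\top(d\,Q-VQ^\top V)E\big).$$
Since $\nabla_Vf=\nabla_\xi f+\nabla_\zeta f$, identity (6) shows that the left side of the lemma is $\mathbb E\,\beta(\xi,\nabla_\xi f+\nabla_\zeta f)$. Gaussian integration by parts turns this into
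$$\mathbb E\big[f\cdot\big(\beta(\xi,\xi+\zeta)-\mathbb E_\xi\beta(\xi,\xi)\big)\big].$$
Finally, $\mathbb E_\xi\beta(\xi,\xi)=(d^2-d)\,\mathrm{Tr}E=0$ and $\mathrm{Tr}(\xi^\top\xi E)=0$. ∎

**Lemma 6.** *There is a random variable $S$ such that, for every bounded $C^1$ function $\chi$ with bounded derivative,*
$$\mathbb E[\chi'(\Delta)\,\mathrm{Tr}(WK)]=\mathbb E[\chi(\Delta)\,S],\tag{7}$$
*and such that for $2\le p\le r^2$,*
$$\|S\|_{L^p}\lesssim\sqrt p\left(r+\frac b{\sqrt{dr}}\right).$$

*Proof.* **Integration in $W$.** Condition on $(O,V,Z',H)$. This fixes $M$, $P$ and the decoder's answer. The conditional density of $W$ with respect to Haar measure is proportional to
$$\exp\big(-\tfrac12\|Z_1'-OVW^\top\|_F^2\big).$$
Its logarithmic derivative in the direction $WK$ is $-\mathrm{Tr}(\xi^\top VK)$, where $\xi=O^\top G_1W$.

Let $(E_a)$ be an orthonormal basis of the antisymmetric matrices supported on the range of $P$. Then
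$$K=\sum_a2\,\mathrm{Tr}(WE_a)\,E_a,\qquad\sum_aE_a^2=-\tfrac12\left(\tfrac r2-1\right)P.$$
The fields $W\mapsto WE_a$ preserve Haar measure. So the divergence of $W\mapsto WK$ is $\sum_a2\,\mathrm{Tr}(WE_a^2)=-(\frac r2-1)\mathrm{Tr}(WP)$. Integration by parts on $SO(r)$ gives
$$\mathbb E[\chi'(\Delta)\mathrm{Tr}(WK)]=\mathbb E\Big[\chi(\Delta)\Big(\big(\tfrac r2-1\big)\mathrm{Tr}(WP)+\mathrm{Tr}(\xi^\top VK)\Big)\Big].\tag{8}$$

**Integration in $V$.** Now condition on $(O,W,H)$ instead. The matrices $V$, $\xi$ and $\zeta=G_2$ are distributed as in Lemma 5, and
$$Z_1'=O(V+\xi)W^\top,\qquad Z_2'=V+\zeta.$$
Since $M$ and $P$ are functions of $(Z',H)$, that lemma applies to $\Phi=\chi(\Delta)K$.

To write the result, put
$$\Gamma_1=G_1^\top U/\sqrt d,\qquad\Gamma_2=G_2^\top V/\sqrt d,\qquad\tilde\Gamma=W^\top\Gamma_1W.$$
Then $\xi^\top V=\sqrt d\,\tilde\Gamma$ and $\zeta^\top V=\sqrt d\,\Gamma_2$. By (2),
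$$\mathrm{Tr}(\xi^\top\zeta K)=\mathrm{Tr}(\tilde\Gamma\,\Gamma_2^\top K)+\langle O^\perp,G_1WK^\top G_2^\top\rangle.$$
Both $\Delta$ and $O^\perp$ are functions of $(M,Z,W,O)$. Inside the expectation we may therefore replace $G_1WK^\top G_2^\top$ by $R$. Thus (8) becomes (7) with
$$S=\big(\tfrac r2-1\big)\mathrm{Tr}(WP)+\frac d{d-1}\big(\langle O^\perp,R\rangle+T\big),\qquad T=\mathrm{Tr}\big(\tilde\Gamma(\Gamma_2^\top-\Gamma_2-\tilde\Gamma)K\big).$$

**Moments.** We bound the three terms of $S$ in turn.

Given $P$, the function $\mathrm{Tr}(WP)$ is odd and $\sqrt r$-Lipschitz. By Fact 2, the first term has $L^p$ norm $O(r\sqrt p)$.

Given $(M,Z,W)$, the matrix $R$ is fixed and $O^\perp$ is a uniform isometry in dimension $d-r\ge d/2$. Fact 2 and Lemma 4 give
$$\|\langle O^\perp,R\rangle\|_{L^p}\lesssim\sqrt{\frac pd}\left(r\sqrt d+\frac b{\sqrt r}\right).$$

It remains to bound $T$. The matrices $\Gamma_1,\Gamma_2$ are Gaussian of size $r\times r$. Let $\Gamma_i^0$ be the matrix of operator norm at most $4\sqrt r$ nearest to $\Gamma_i$ in Frobenius norm, and let $\rho=\sum_i\|\Gamma_i-\Gamma_i^0\|_F$. Each summand is $1$-Lipschitz and vanishes with probability at least $1/2$. Hence $\|\rho\|_{L^{2p}}\lesssim\sqrt p$.

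Define $T^0$ like $T$, with $\Gamma_i^0$ in place of $\Gamma_i$. Since $\|\Gamma_i^0\|_F\le4r$ and $\|K\|\le2$, we have $|T-T^0|\lesssim\rho(r+\rho)$. Therefore $\|T-T^0\|_{L^p}\lesssim r\sqrt p+p\lesssim r\sqrt p$.

Finally, condition on $(Z,G,H)$. This fixes $P,\Gamma_1^0,\Gamma_2^0$ and leaves $W$ uniform. As a function of $W$, $T^0$ is odd. It is a sum of a constant number of traces of products. Each product has a constant number of factors $W$ or $W^\top$, and the operator norms of its other factors multiply to at most $16r$. So $T^0$ is $O(r^{3/2})$-Lipschitz, and Fact 2 gives $\|T^0\|_{L^p}\lesssim r\sqrt p$. ∎

### 4.4 Completing the proofs

Identity (7) limits how fast the tail of $\Delta$ can decay, while Lemma 2 says that it decays quickly.

*Proof (of Theorem 3).* Apply Lemma 6 with $p=\ell$, which (1) permits. It gives $\|S\|_{L^\ell}\le s_0$, where $s_0$ is an absolute constant times $\sqrt\ell\,(r+b/\sqrt{dr})$. Put
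$$\psi(t)=\Pr[\Delta>t],\qquad h=\frac r{32e\,s_0}.$$

Suppose $\psi(t)\ge\delta$. In (7), take nondecreasing functions $0\le\chi\le\mathbf 1_{(t,\infty)}$ whose derivatives converge pointwise to $h^{-1}\mathbf 1_{(t,t+h]}$. Since $\mathrm{Tr}(WK)\ge0$, Fatou's lemma, (4) and Hölder's inequality give
$$\frac r{8h}\left(\psi(t)-\psi(t+h)-\frac\delta4\right)\le s_0\,\psi(t)^{1-1/\ell}\le e\,s_0\,\psi(t).$$
Rearranging,
$$\psi(t)\ge\delta\quad\Longrightarrow\quad\psi(t+h)\ge\psi(t)/2.\tag{9}$$

By Lemma 2, $\psi(-12r\varepsilon)\ge1/2$ and $\psi(6r\varepsilon)\le2\delta$. Let $j=\lfloor\ell\rfloor$. Since $\ell\ge5$, we have $2^{-j-1}>2\delta$. Applying (9) $j$ times gives $\psi(-12r\varepsilon+jh)>2\delta$, and hence $jh<18r\varepsilon$. Substituting the value of $h$,
$$r+\frac b{\sqrt{dr}}\ge c_0k$$
for an absolute constant $0<c_0\le1$.

Choose $r$ to be the largest even integer not exceeding $c_0k/2$. Conditions (1) hold once $\varepsilon_0$ is small enough and $C_0$ is large enough. We conclude that
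$$b\ge\frac{c_0}2\,k\sqrt{dr}\gtrsim\sqrt N\,k^{3/2}.\qquad∎$$

*Proof (of Theorem 1).* The upper bound is Theorem 2 with $F=N$, because $k^2\le k\sqrt{N\bar r}$.

For the lower bound, taking the median of a constant number of independent copies of the scheme lets us assume $\ell\ge5$. This changes $b$ and $k$ by constant factors.

Suppose first that $N\bar r\ge4C_0k^2$. Let $j=\lceil k/r\rceil$ and $N'=\lfloor N/j\rfloor$, so that $N'\ge N\bar r/(4k)\ge C_0k$. A trace-one PSD matrix $X'$ of dimension $N'$ and rank at most $k$ can be written as $\sum_{i\le j}V_iV_i^\top$ with $V_i\in\mathbb R^{N'\times r}$. Stack the $V_i$ vertically to form $V$. Then $VV^\top$ has trace one, rank at most $r$ and dimension at most $N$, and
$$(I_j\otimes A)\bullet VV^\top=A\bullet X'.$$
Our scheme therefore gives one for rank $k$ in dimension $N'$. By Theorem 3,
$$b\gtrsim\sqrt{N'}\,k^{3/2}\gtrsim k\sqrt{N\bar r}.$$

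In the remaining case $N\bar r=\Theta(k^2)$. Increase $\varepsilon$ and $\delta$ so that $k$ falls by a large constant factor, which brings us to the first case. This can be done with $\varepsilon\le\varepsilon_0$ and $\ell\ge5$ unless $k=O(1)$. In that event the claimed bound is a constant, and it holds because $b\ge1$. ∎

## 5 QST with the shortest hypothesis

An $n$-qubit state is a member of $\mathcal P$ with $N=2^n$. A two-outcome measurement $0\preceq E\preceq I$ corresponds to the test $A=2E-I$. In Aaronson's model [Aar07], a hypothesis must predict measurements that have not been seen yet. Algorithm 1 compresses any such hypothesis, for example the output of [Haz08], without knowing their distribution.

**Corollary 1.** *Let $\varepsilon\le\varepsilon_0$, $m\ge500$, and $2^n\ge C\sqrt{\log m}/\varepsilon$ for a large absolute constant $C$. Consider schemes such that, for every $n$-qubit state and every fixed list of $m$ tests, each decoded separately, all answers are within $\varepsilon$ with probability at least $2/3$. The shortest such scheme has length*
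$$\Theta\big(2^{n/2}(\log m)^{3/4}\varepsilon^{-3/2}\big).$$

*Proof.* For the upper bound, take $\delta=1/(3m)$ in Theorem 2.

For the lower bound, use the distribution of Theorem 3 with $\delta=3/m$. Fix $X$, and let $f(\omega)$ be the probability of error on a test drawn from the conditional law of $A$ given $X$. Drawing $m$ such tests independently gives $\mathbb E(1-f)^m\ge2/3$, so $\Pr[f\le2/m]\ge1/2$.

Among $\lceil\log_2m\rceil$ independent public strings, the encoder thus finds one with $f\le2/m$ except with probability $1/m$. It stores the index of that string in $O(\log\log m)$ extra bits. The new scheme errs with probability at most $3/m$ on the hard distribution, and Theorem 3 applies. ∎

For measurements of bounded Frobenius norm, such as those of low rank, the dimension disappears from the answer.

**Corollary 2.** *Let $\varepsilon\le\varepsilon_0$ and $\delta\le1/3$, and let $F$ be an integer with $k\le F\le2^n$. For tests with $\|A\|\le1$ and $\|A\|_F^2\le F$, the shortest scheme has length $\Theta(\sqrt F\,k^{3/2})$.*

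*Proof.* The upper bound is Theorem 2. For the lower bound, apply Theorem 1 within a subspace of dimension $F$. ∎
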